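# Global and R-Superlinear Convergence of the Symmetric Rank One Method for Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetric rank one (SR1) method is studied for twice continuously differentiable, uniformly convex functions of $n$ variables. No update is skipped or modified. The step size may have either sign, satisfies the strong Wolfe conditions, and equals one whenever that value is acceptable. We prove that every infinite run without an exact breakdown converges R-superlinearly to the minimizer, from any initial point and any nonsingular symmetric initial matrix. No lower bound on the denominators is assumed, and the matrices need not be bounded or positive definite.

If the Hessian satisfies a Lipschitz condition at the minimizer, the convergence is $(n+1)$-step Q-superlinear, and the R-order is at least the root $\rho_n>1$ of $2\rho^n(\rho-1)=1$. For a positive definite initial matrix, exact breakdowns can always be avoided by a different step size test together with an arbitrarily small correction in exceptional cases. Examples show that one-step Q-superlinear convergence and boundedness of the matrices can both fail.

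AMS Subject Classification: 90C53, 90C30, 65K05

Key Words: Unconstrained minimization, variable metric method, symmetric rank one update, global convergence, order of convergence.

## Significance and Explanation

The symmetric rank one formula is the simplest way to build a symmetric approximation to a Hessian matrix from gradients. Its denominator can be arbitrarily small, and convergence proofs for inexact line searches have either assumed that this does no harm or changed the method. We show that, for uniformly convex functions and in exact arithmetic, small nonzero denominators cannot prevent the original method with a standard line search from converging rapidly.

## 1. Introduction

A variable metric method minimizes a function $F(x)$ of $n$ variables by searching along the directions $B_j^{-1}\nabla F(x_j)$, where $B_j$ is corrected after each step so as to satisfy the quasi-Newton equation. There is only one symmetric correction of rank one that does this. It defines the SR1 method, a member of the class of Broyden [1].

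With optimal step sizes, Dixon's theorem [7] transfers the convergence results of Powell [13] to the other members of this class, as long as they are defined. With non-optimal step sizes the members behave differently. Powell [14] proved global and superlinear convergence of the BFGS method under the Wolfe conditions. Byrd, Nocedal and Yuan [4] extended this to the restricted Broyden class with the exception of the DFP method, which can fail [11].

Ritter [15] admitted parameters $\beta_1,\beta_2$ outside the restricted class. He adjusts them when necessary to keep the matrices positive definite, and his conditions may force the step size to be nearly optimal. His superlinear convergence theorem omits exactly one case, $\beta_1+\beta_2=0$. This is the SR1 method, which he sets aside as unstable.

Later results for SR1 rest on hypotheses about the run itself.

- Conn, Gould and Toint [5] proved that the matrices converge to the Hessian if the iterates converge, the steps are uniformly linearly independent, and the normalized denominators are bounded away from zero.
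- Khalfan, Byrd and Schnabel [9] removed the independence assumption. They obtained $(n+1)$-step superlinear convergence under the same hypothesis on the denominators, assuming in addition that the matrices are bounded and positive definite.
- Byrd, Khalfan and Schnabel [3] dispensed with positive definiteness by using a trust region, but kept the other two hypotheses.

Other authors alter the iteration, for instance by rescaling or regularizing the matrices [16], [18], [19]. The lack of an analogue of Powell's theorem for the SR1 method itself is pointed out in [12, Section 6.4]; see also [19].

We prove such a theorem for uniformly convex $F$. The line search is the strong Wolfe search that tries the unit step first and reverses an uphill direction. The only hypothesis on the run is that it does not break down exactly. The conclusion is global R-superlinear convergence.

Under a Lipschitz condition on the Hessian at the minimizer, we also obtain $(n+1)$-step superlinear convergence without the hypotheses of [9], and an R-order of at least
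$$\rho_n=1+(1+o(1))\frac{\ln n}{n}.$$
For large $n$ this exceeds the order $2^{1/n}$ that Burmeister [2] and Stoer [17] proved for rank two methods with exact or asymptotically exact line searches. To leading order, $\rho_n-1$ agrees with the value that Griewank, Schlenkrich and Walther [8] obtained locally for an update using adjoint derivatives. It also agrees with the value that Kumada, Marumo and Takeda [10] obtained globally for a BFGS method using generalized eigenvectors of the true Hessian.

The starting point is a device of Ritter [15, (3.10)]. He adds to $B_j$ a multiple of $g_jg_j'$, where $g_j$ is the current gradient, which leaves the search line unchanged. In Section 2 we show that, modulo such terms, the small denominator disappears from the SR1 formula. Section 3 proves global convergence. As in [13] and [14], a trace estimate is combined with a determinant estimate. Since the matrices may be indefinite, we take the trace of a positive part and evaluate the determinants at complex shifts. Section 4 treats the rate of convergence and shows that the one-step superlinear convergence and the bounded matrices of [15, Theorem 3] do not carry over to SR1.

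## 2. Basic properties of the symmetric rank one method

Let $n\ge2$. A prime denotes transposition, also for complex matrices, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. We write $g_j=\nabla F(x_j)$, and $G(x)$ for the Hessian matrix. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

**Assumption 1.** $F$ is convex and twice continuously differentiable on $E^n$. The set $S_0=\{x\mid F(x)\le F(x_0)\}$ is bounded, and $\mu I\preceq G(x)\preceq LI$ on $S_0$ for some $0<\mu\le L$.

Then $F$ has a unique minimizer $z$, and for $x\in S_0$
$$\mu\|x-z\|\le\|\nabla F(x)\|\le L\|x-z\|,\qquad \mu\|x-z\|^2\le2(F(x)-F(z))\le L\|x-z\|^2. \tag{2.1}$$

Given $x_j$ with $g_j\neq0$, a nonsingular symmetric matrix $B_j$, and a step size $\sigma_j\ne0$, put
$$x_{j+1}=x_j-\sigma_jB_j^{-1}g_j,\qquad h_j=\|x_j-x_{j+1}\|,\qquad p_j=\frac{x_j-x_{j+1}}{h_j},\qquad d_j=\frac{g_j-g_{j+1}}{h_j}.$$
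The SR1 update is
$$\tilde B_{j+1}=B_j+\frac{w_jw_j'}{w_j'p_j},\qquad w_j=d_j-B_jp_j. \tag{2.2}$$
The SR1 method starts from a symmetric matrix $\tilde B_0$ and uses $B_j=\tilde B_j$. In order to deal with exact breakdowns in Theorem 1, we allow more generally
$$B_j=\tilde B_j+\theta_j\frac{g_jg_j'}{\|g_j\|^2},\qquad|\theta_j|\le h_{j-1},\qquad h_{-1}=1. \tag{2.3}$$
The unmodified method is the case $\theta_j=0$ for all $j$.

We call iteration $j$ *regular* if $B_j$ is nonsingular, $g_j'p_j>0$, $F(x_{j+1})\le F(x_j)$, and $w_j'p_j\ne0$. A *regular run* is an infinite sequence of regular iterations. If $g_j'B_j^{-1}g_j\neq0$, a line search over step sizes of the same sign as this number secures the second and third requirements. Thus a run that does not stop at $z$ is regular unless one of the numbers
$$\det B_j,\qquad g_j'B_j^{-1}g_j,\qquad w_j'p_j$$
is exactly zero. This is what we mean by an exact breakdown.

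For a regular iteration we have $d_j=G_jp_j$, where
$$G_j=\int_0^1G(x_j-th_jp_j)\,dt.$$
Hence $b_j=d_j'p_j$ and $\|d_j\|$ lie in $[\mu,L]$. We define
$$\varepsilon_j=\frac{g_{j+1}'p_j}{g_j'p_j},\qquad\bar\sigma_j=\frac{\sigma_j}{1-\varepsilon_j},\qquad\lambda_j=\frac{\sigma_j-\bar\sigma_j}{1-\bar\sigma_j},\qquad q_j=\frac{b_j}{g_j'p_j}\,g_j.$$
The number $\bar\sigma_j$ is the secant estimate of the optimal step size. The optimal step size gives $\lambda_j=0$, and the unit step size gives $\lambda_j=1$.

When a single iteration is considered, we omit the index $j$ and write $+$ for $j+1$. From $g_+=g-hd$ and $hBp=\sigma g$ we obtain
$$(1-\varepsilon)g'p=hb,\qquad Bp=\bar\sigma q,\qquad w'p=(1-\bar\sigma)b,\qquad hw=(1-\sigma)g-g_+. \tag{2.4}$$
In particular $\varepsilon<1$ and $\bar\sigma\neq1$, so the definitions make sense. They imply
$$1-\lambda=\frac{1-\sigma}{1-\bar\sigma},\qquad\varepsilon=\lambda\Big(1-\frac1{\bar\sigma}\Big). \tag{2.5}$$

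The following lemma expresses $B_+$ on the hyperplane $g_+^\perp$ in terms of $B$ on $g^\perp$. The denominator $w'p$ enters only through $\lambda$, which the line search will keep bounded.

**Lemma 1.** Consider a regular iteration and let $g_+'v=0$. Put $t=d'v/b$ and $u=v-(1-\varepsilon)tp$. Then $g'u=0$, and
$$B_+v=Bu+t\big((1-\lambda)d+\lambda q\big), \tag{2.6}$$
$$v'B_+v=u'Bu+(1-\varepsilon\lambda)\,b\,t^2. \tag{2.7}$$

**Proof:** We have $g'v=hd'v=htb$, so $g'u=0$ by (2.4). Also $w'v=(1-\sigma)tb$, whence $w'v/w'p=(1-\lambda)t$. The last term of (2.3) does not affect $B_+v$. Therefore
$$B_+v=Bu+(1-\varepsilon)tBp+(1-\lambda)t(d-Bp)=Bu+t\big((1-\lambda)d+(\lambda-\varepsilon)Bp\big).$$
Since $\lambda-\varepsilon=\lambda/\bar\sigma$, this is (2.6). To obtain (2.7), multiply by $v'$ and use $p'Bu=0$, $v'd=tb$ and $v'q=(1-\varepsilon)tb$. ∎

We shall use some standard facts. Let $A$ be symmetric, let $a\ne0$, and let the columns of $Z$ be an orthonormal basis of $a^\perp$. Then
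$$a'\operatorname{adj}(A)\,a=\|a\|^2\det(Z'AZ). \tag{2.8}$$
If $A$ is nonsingular, it follows that $Z'AZ$ is nonsingular if and only if $a'A^{-1}a\ne0$. In that case the quadratic form of $A$ is block diagonal in the basis $(Z,A^{-1}a)$. Consequently
$$Z(Z'AZ)^{-1}Z'=A^{-1}-\frac{A^{-1}aa'A^{-1}}{a'A^{-1}a}. \tag{2.9}$$
Moreover, $Z'AZ$ has as many negative eigenvalues as $A$ if $a'A^{-1}a>0$, and one fewer otherwise. From now on $Z_j$ denotes such a basis matrix for $a=g_j$.

We consider two step size rules. In both, $0<\gamma<\gamma^*<1$ and $\gamma<\frac12$. The first is the strong Wolfe rule.

**Condition 1.** A step size of either sign is *acceptable* if $g_j'p_j>0$ and

i) $F(x_{j+1})\le F(x_j)-\gamma h_j\,g_j'p_j$,

ii) $|g_{j+1}'p_j|\le\gamma^*g_j'p_j$.

For every $j$, the step size $\sigma_j$ is acceptable, and $\sigma_j=1$ whenever $1$ is acceptable. If $(1-2\gamma)^2<\gamma^*$, the absolute value in ii) may be omitted throughout.

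The second rule compares the step with the unit step directly. It uses only quantities that are available at the trial point.

**Condition 2.** For every $j$ we have $g_j'p_j>0$ and

i) $F(x_{j+1})\le F(x_j)-\gamma h_j\,g_j'p_j$ or $\varepsilon_j\ge0$,

ii) $|\varepsilon_j|\le\gamma^*$,

iii) $|\sigma_j-\bar\sigma_j|\le|1-\bar\sigma_j|$.

An acceptable unit step always satisfies Condition 2. Under this condition, exact breakdowns are easy to avoid.

**Theorem 1.** Let Assumption 1 hold and let $\tilde B_0$ be positive definite. Suppose that iterations $0,\dots,j-1$ are regular and satisfy Condition 2, and that $g_j\neq0$. Then:

i) $Z_j'B_jZ_j$ is positive definite. In particular, $B_j$ has at least $n-1$ positive eigenvalues.

ii) For all but two values of $\theta_j$, the matrix $B_j$ is nonsingular, the step sizes satisfying Condition 2 include an interval of positive length, and each of them makes iteration $j$ regular. The search line does not depend on $\theta_j$.

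**Proof:** Condition 2 gives $1-\varepsilon\lambda\ge1-\gamma^*>0$. Hence i) follows from (2.7) by induction.

Put $N=\operatorname{adj}(\tilde B_j)g_j$. By i) and (2.8) we have $g_j'N>0$. Furthermore
$$\det B_j=\det\tilde B_j+\theta_j\frac{g_j'N}{\|g_j\|^2},\qquad B_jN=(\det B_j)\,g_j.$$
Let $\alpha>0$ minimize $F(x_j-\alpha N)$. We exclude the two values of $\theta_j$ for which $\det B_j$ equals $0$ or $1/\alpha$.

For every other value, $B_j^{-1}g_j=N/\det B_j$, and the optimal step size $\alpha\det B_j$ differs from one. At the optimal step size $\varepsilon_j=0$ and iii) holds strictly. By continuity, all slightly shorter steps satisfy Condition 2.

Finally, suppose that a step satisfying Condition 2 gave $w_j'p_j=0$. Then $\bar\sigma_j=1$ by (2.4), so iii) gives $\sigma_j=1$ and hence $\varepsilon_j=0$. The unit step would be optimal, which has been excluded. ∎

Thus, under the hypotheses of Theorem 1, one can take $\theta_j=0$ unless zero is one of the two exceptional values, and an arbitrarily small $\theta_j$ in that event. The resulting run either stops at $z$ or is regular.

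## 3. Convergence

Throughout this section Assumption 1 holds, and we consider a regular run satisfying Condition 1 or Condition 2. The initial matrix need not be positive definite. The letter $C$ denotes constants, not always the same, that may depend on $F$ and on the run but not on the iteration indices. The index $j_0\geq 1$ will be increased finitely many times.

The first lemma contains all that we need from the line search.

**Lemma 2.** We have $h_j\to0$, and there are $\eta<1$ and $j_0$ such that
$$|\varepsilon_j|\le\eta,\qquad|\lambda_j|\le C,\qquad\varepsilon_j\lambda_j\le\eta\qquad\text{for }j\ge j_0. \tag{3.1}$$

**Proof:** Since $0\ge F(x_+)-F(x)\ge-hg'p+\mu h^2/2$, part i) of Condition 1 implies $F(x)-F(x_+)\ge\gamma\mu h^2/2$. If instead $\varepsilon\ge0$, then $F(x)-F(x_+)\ge hg_+'p+\mu h^2/2\ge\mu h^2/2$. Thus $\sum h_j^2<\infty$ under either condition. Under Condition 2, (3.1) is immediate.

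Assume Condition 1 and put $\varphi(t)=F(x_j-th_jp_j)$. The Hessian is uniformly continuous on a neighborhood of $S_0$. Hence $\varphi''(t)=h_j^2b_j(1+o(1))$ as $j\to\infty$, uniformly for bounded $t$. Since $\varphi'(0)=-h_j^2b_j/(1-\varepsilon_j)$, we obtain for bounded $t>0$
$$\frac{\varphi'(t)}{\varphi'(0)}=1-(1-\varepsilon_j)t\,(1+o(1)),\qquad\frac{\varphi(t)-\varphi(0)}{t\varphi'(0)}=1-\tfrac12(1-\varepsilon_j)t\,(1+o(1)). \tag{3.2}$$
For $t=1$ the second quotient is at least $\gamma$, so $\varepsilon_j\ge-(1-2\gamma)-o(1)$. With either version of ii), there is therefore an $\eta\in(0,1)$ such that
$$\varepsilon_j^2\le\eta^2\gamma^*\qquad\text{for large }j. \tag{3.3}$$
This proves (3.1) for those $j$ with $\sigma_j=1$, since then $\lambda_j=1$.

Put $e_j=1-1/\bar\sigma_j$ and $\alpha=\frac12\min\{\gamma^*,1-2\gamma\}$. Suppose that $-\alpha\le e_j\le\eta\gamma^*$. The unit step corresponds to $t=1/\sigma_j=(1-e_j)/(1-\varepsilon_j)$, which is positive and bounded. For this $t$ the quotients in (3.2) are $e_j+o(1)$ and $\frac12(1+e_j)+o(1)$. So the unit step is acceptable if $j$ is large.

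For large $j$ with $\sigma_j\ne1$ we thus have $e_j<-\alpha$ or $e_j>\eta\gamma^*$. By (2.5), $\lambda_j=\varepsilon_j/e_j$, which is then bounded. The product $\varepsilon_j\lambda_j=\varepsilon_j^2/e_j$ is nonpositive in the first case, and at most $\eta$ by (3.3) in the second. ∎

By (2.9) we may define
$$K_j=Z_j(Z_j'B_jZ_j)^{-1}Z_j'=B_j^{-1}-\frac{p_jp_j'}{p_j'B_jp_j}. \tag{3.4}$$
Let $|K_j|=(K_j^2)^{1/2}$, let $P_j=\frac12(|K_j|+K_j)$ be the positive part of $K_j$, and put
$$T_j=1+d_j'|K_j|d_j.$$
We show next that these numbers are bounded in the mean.

**Lemma 3.** If $j_0$ is large enough, then $\sum_{m=j_0}^{j-1}T_m\le Cj$ for all $j>j_0$.

**Proof:** Consider an iteration for which (3.1) holds, and put
$$\bar H=K+\kappa pp',\qquad\kappa=\frac{(1-\varepsilon)^2}{(1-\varepsilon\lambda)b}>0,\qquad f=-\frac{g_+}{h}=d-\frac gh.$$
Thus $\bar H$ arises from $B^{-1}$ by a rescaling along $p$, as in [15, (3.10)]. It is nonsingular, and for $g'u=0$ and real $\alpha$
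$$(u+\alpha p)'\bar H^{-1}(u+\alpha p)=u'Bu+\alpha^2/\kappa.$$
So $\bar H^{-1}$ has as many negative eigenvalues as $Z'BZ$. In addition, (2.7) states that
$$Z_+'B_+Z_+=Z_+'\bar H^{-1}Z_+.$$
This matrix is nonsingular because the next iteration is regular. Hence $f'\bar Hf\ne0$.

By the remark following (2.9), the number of negative eigenvalues of $Z_j'B_jZ_j$ cannot increase for $j\ge j_0$, and it decreases whenever $f'\bar Hf<0$. After increasing $j_0$ we may therefore assume that $f'\bar Hf>0$ in every iteration.

We have $p'f=-\varepsilon b/(1-\varepsilon)$. By (3.1) there is a constant $c>0$ with $2\kappa\le c$ and $2\kappa(p'f)^2\le c$. Since $Kg=0$, the inequality $f'\bar Hf>0$ gives
$$d'Kd\ge-c. \tag{3.5}$$
By (2.9), every vector $a$ satisfies
$$
\begin{aligned}
a'K_+a&=\min_\alpha\,(a-\alpha f)'\bar H(a-\alpha f)\\
&\le\min_\alpha\big[(a-\alpha d)'P(a-\alpha d)+c\alpha^2\big]+c(p'a)^2\\
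&=a'\Big(P-\frac{Pdd'P}{d'Pd+c}+cpp'\Big)a.
\end{aligned}
$$
The matrix in the last line is positive semidefinite and dominates $K_+$. Its trace is therefore at least $\operatorname{tr}P_+$, the sum of the positive eigenvalues of $K_+$. Using $\|Pd\|\,\|d\|\ge d'Pd$, and $y^2/(y+c)\ge y-c$ for $y\ge0$, we find
$$\operatorname{tr}P_+\le\operatorname{tr}P-\frac{d'Pd}{L^2}+\frac c{\mu^2}+c.$$
Summation gives $\sum_{m=j_0}^{j-1}d_m'P_md_m\le Cj$. Finally, $d'|K|d=2d'Pd-d'Kd\le2d'Pd+c$ by (3.5). ∎

To measure progress we use, for symmetric $A$, the quantity
$$V(A,a)=a'\operatorname{adj}(I+A^2)\,a=\det(I+A^2)\;a'(I+A^2)^{-1}a.$$
For fixed $A$, its square root is a norm of $a$. By (2.8), it depends on $A$ only through the restriction of $A$ to $a^\perp$. Hence
$$V(A+\alpha aa',a)=V(A,a)\qquad\text{for every real }\alpha. \tag{3.6}$$
We put $V_j=V(B_j,g_j)$, so that
$$V_j=\|g_j\|^2W_j,\qquad W_j=\det(I+Z_j'B_j^2Z_j)\ge1. \tag{3.7}$$

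**Lemma 4.** For $j\ge j_0$,
$$W_{j+1}\le CT_j^{2n-2}W_j\qquad\text{and}\qquad V_{j+1}\le CT_j^{2n-2}V_j.$$

**Proof:** Let $M=I+|K|$ and $a=bM^{-1}p/(p'M^{-1}p)$. The matrices $M^{-1}$ and $KM^{-1}$ have norm at most one, and $b^2\le(d'Md)(p'M^{-1}p)$. Therefore
$$\max\{\|a\|,\|Ka\|\}\le d'Md/b\le CT.$$
Since $p'a=b$, formulas (3.4) and (2.4) give $BKa=a-q$. Substituting $q=a-BKa$ into (2.6), we obtain for $g_+'v=0$
$$B_+v=B(u-\lambda tKa)+t\big((1-\lambda)d+\lambda a\big).$$
Here $u-\lambda tKa$ is orthogonal to $g$. Both $u$ and $t$ are linear in $v$, and $\|u\|+|t|\le C\|v\|$. Consequently
$$B_+Z_+=BZX+Y,\qquad\|X\|,\|Y\|\le CT,$$
with a square matrix $X$ of order $n-1$. It follows that
$$I+Z_+'B_+^2Z_+\preceq(1+2\|Y\|^2)I+2X'(Z'B^2Z)X.$$
Let $\xi_k$ be the $k$-th largest eigenvalue of $Z'B^2Z$. The $k$-th largest eigenvalue of the right side is at most
$$1+2\|Y\|^2+2\|X\|^2\xi_k\le CT^2(1+\xi_k).$$
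Taking the product over $k$ proves the first inequality. The second follows because $\|g_+\|\le C\|g\|$ by (2.1). ∎

The Dennis–Moré criterion [6] measures the quality of $B_j$ by $\|w_j\|$. Since $B_j$ may be very large, we use the smaller quantity
$$\nu_j=\|(I+B_j^2)^{-1/2}w_j\|.$$

Let $A$ be a complex matrix for which $B-A$ is nonsingular. The determinant formula for a rank one perturbation gives
$$\frac{\det(\tilde B_+-A)}{\det(B-A)}=\frac{w'p+w'(B-A)^{-1}w}{w'p}=\frac{w'(B-A)^{-1}(d-Ap)}{w'p}. \tag{3.8}$$
Take $A=\mathrm iI$, where $\mathrm i^2=-1$. The middle numerator has imaginary part $\nu^2$, and the last numerator has modulus at most $(1+L)\nu$. Thus
$$\frac{\nu^2}{|w'p|}\le\frac{|\det(\tilde B_+-\mathrm iI)|}{|\det(B-\mathrm iI)|}\le\frac{(1+L)\nu}{|w'p|}. \tag{3.9}$$

The next lemma shows that a small value of $\nu_j$ forces a large reduction of $V_j$.

**Lemma 5.** If $j\ge j_0$ and $\nu_j\le\mu/2$, then $V_{j+1}\le C\nu_j^2V_j$.

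**Proof:** Put $R=(I+B^2)^{-1/2}$ and $D=|\det(B-\mathrm iI)|=\det(I+B^2)^{1/2}$. We have
$$\frac\sigma h\,g=Bp,\qquad\frac\sigma h\,g_+=(1-\sigma)d-w.$$
By (3.6), $V_+=V(\tilde B_+,g_+)$ and $V(\tilde B_+,w)=V(B,w)=D^2\nu^2$. Also $V(\tilde B_+,d)^{1/2}\le L\,|\det(\tilde B_+-\mathrm iI)|$. The triangle inequality and (3.9) now give
$$\frac{|\sigma|}h\,V_+^{1/2}\le D\nu\Big(1+L(1+L)\frac{|1-\sigma|}{|w'p|}\Big)\le CD\nu,$$
because $|1-\sigma|/|w'p|=|1-\lambda|/b$.

On the other hand, $(|\sigma|/h)V^{1/2}=D\|RBp\|$. Since $R^2+(RB)^2=I$, we have
$$\mu\le p'd=(Rp)'Rd+(RBp)'RBd\le\|Rd\|+L\|RBp\|\le\nu+(1+L)\|RBp\|.$$
Hence $\|RBp\|\ge\mu/(2+2L)$, and the lemma follows. ∎

It remains to show that the numbers $\nu_j$ are small on average. Put
$$\omega_j=\sup_{m\ge j}\big(\|G_{m+1}-G_m\|+h_m\big).$$
This sequence is positive and nonincreasing. It tends to zero because $h_j\to0$ and $G$ is uniformly continuous on $S_0$. We may assume that $\omega_{j_0}\le1$.

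Khalfan, Byrd and Schnabel [9] observed that, under their hypotheses, at most $n$ of a block of consecutive steps can have a large residual. The following lemma is a counterpart that needs no bound on the matrices or the denominators.

**Lemma 6.** For $j_0\le k\le j-n$,
$$\prod_{m=k}^{j-1}\nu_m^2\le4^{n(j-k)}(2+L)^{2n}\prod_{m=k}^{j-n-1}\omega_m.$$

**Proof:** For $k\le m\le j$ let $\delta_m=\omega_{\min\{m,\,j-n\}}$ and
$$\psi_m=\frac{|\det(B_m-G_m-\mathrm i\delta_mI)|}{|\det(B_m-\mathrm iI)|}.$$
For real symmetric $E$ and $\delta>0$ we have $\|(E-\mathrm i\delta I)^{-1}\|\le1/\delta$. Therefore every complex matrix $\Delta$ satisfies
$$|\det(E-\mathrm i\delta I+\Delta)|\le(1+\|\Delta\|/\delta)^n\,|\det(E-\mathrm i\delta I)|. \tag{3.10}$$
The two matrices in the definition of $\psi_m$ differ by at most $1+L$ in norm. Applying (3.10) in both directions gives
$$\Big(\frac{\delta_m}{2+L}\Big)^n\le\psi_m\le(2+L)^n. \tag{3.11}$$

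Now let $m<j$, put $E=B_m-G_m$, and apply (3.8) with $A=G_m+\mathrm i\delta_mI$. Here $w_m=-Ep_m$ and $d_m-Ap_m=-\mathrm i\delta_mp_m$. The last numerator in (3.8) is thus
$$\mathrm i\delta_m\,p_m'E(E-\mathrm i\delta_mI)^{-1}p_m,$$
and its modulus is at most $\delta_m$. When we divide by the lower estimate in (3.9), the denominator $w_m'p_m$ cancels:
$$\frac{|\det(\tilde B_{m+1}-G_m-\mathrm i\delta_mI)|}{|\det(\tilde B_{m+1}-\mathrm iI)|}\le\frac{\delta_m}{\nu_m^2}\,\psi_m.$$

On the left, replace $\tilde B_{m+1}$ by $B_{m+1}$ and $G_m$ by $G_{m+1}$. Since $|\theta_{m+1}|+\|G_{m+1}-G_m\|\le\delta_m\le1$, (3.10) shows that the quotient grows by a factor of at most $4^n$. Replacing $\delta_m$ by $\delta_{m+1}\le\delta_m$ then does not increase it. Hence
$$\nu_m^2\le4^n\delta_m\,\psi_m/\psi_{m+1}.$$
Multiply these inequalities for $m=k,\dots,j-1$ and use (3.11). The last $n$ factors $\delta_m$ equal $\delta_j$, and they cancel the factor $\delta_j^{-n}$ in the bound for $1/\psi_j$. ∎

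The global convergence theorem follows by combining these estimates.

**Theorem 2.** Let Assumption 1 hold, and consider a regular run satisfying Condition 1 or Condition 2. Then there are $C$ and $j_0$ such that
$$\|g_j\|^2\le C^j\,\|g_k\|^2\prod_{m=k}^{j-n-1}\omega_m\qquad\text{for }j_0\le k\le j-n. \tag{3.12}$$
The sequence $\{x_j\}$ converges R-superlinearly to the minimizer $z$, that is,
$$\|x_j-z\|^{1/j}\to0\qquad\text{as }j\to\infty.$$

**Proof:** Use Lemma 5 if $\nu_m\le\mu/2$ and Lemma 4 otherwise. In both cases
$$V_{m+1}\le CT_m^{2n-2}\nu_m^2V_m,\qquad m\ge j_0.$$
Since $1\le T_m\le e^{T_m}$, Lemma 3 shows that the product of the $T_m$ over any subset of $\{j_0,\dots,j-1\}$ is at most $C^j$. Therefore
$$V_j\le C^jV_k\prod_{m=k}^{j-1}\nu_m^2.$$
In the same way, Lemma 4 gives $W_k\le C^k$. Now (3.12) follows from (3.7) and Lemma 6.

Take $k=j_0$ in (3.12). Since $\omega_m\to0$, the $j$-th root of the right side tends to zero. By (2.1) this proves the last assertion. ∎

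## 4. Superlinear convergence

Theorem 2 uses only the continuity of the Hessian. A Lipschitz condition at the minimizer turns (3.12) into a recurrence for the errors.

**Assumption 2.** There is a constant $L_1$ such that $\|G(x)-G(z)\|\le L_1\|x-z\|$ for all $x$ in a neighborhood of $z$.

Let $\rho_n>1$ be the root of
$$2\rho^n(\rho-1)=1.$$
Taking logarithms shows that $\rho_n-1\sim(\ln n)/n$ as $n\to\infty$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and consider a regular run satisfying Condition 1 or Condition 2.

i) For every integer $l\ge1$ and every $\tau<1+l/2$,
$$\frac{\|x_{k+n+l}-z\|}{\|x_k-z\|^{\tau}}\to0\qquad\text{as }k\to\infty.$$
In particular, the convergence is $(n+1)$-step Q-superlinear.

ii) The R-order of convergence is at least $\rho_n$, that is,
$$\liminf_{j\to\infty}\big(-\ln\|x_j-z\|\big)^{1/j}\ge\rho_n.$$

**Proof:** Since $F(x_j)$ is nonincreasing, (2.1) gives $\|x_m-z\|\le(L/\mu)^{1/2}\|x_k-z\|$ for $m\ge k$. After increasing $j_0$, Assumption 2 therefore implies
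$$\omega_k\le C\|x_k-z\|\le C\|g_k\|,\qquad k\ge j_0. \tag{4.1}$$

i) Fix $l$ and put $j=k+n+l$ in (3.12). The product has $l$ factors, each at most $\omega_k$. Hence
$$\|x_{k+n+l}-z\|\le C^k\|x_k-z\|^{1+l/2},$$
where $C$ now depends on $l$. By Theorem 2, $C^k\|x_k-z\|^\alpha\to0$ for every $\alpha>0$. This proves i).

ii) Put $a_j=-\ln\|g_j\|$ and $A_j=\sum_{m=j_0}^ja_m$. From (3.12) with $k=j_0$ and from (4.1),
$$2a_j\ge A_{j-n-1}-Cj.$$
Let $1<\rho<\rho_n$, so that $\alpha=\rho^n(\rho-1)<\frac12$. By Theorem 2, $a_j/j\to\infty$. For all large $j$ we thus have $A_j>0$ and
$$A_j-A_{j-1}=a_j\ge\alpha A_{j-n-1}. \tag{4.2}$$
The sequence $\rho^j$ satisfies this recurrence with equality. Choose $c>0$ such that $A_j\ge c\rho^j$ for $n+1$ consecutive large indices. By induction the inequality holds for all later indices, and (4.2) gives $a_j\ge\alpha c\rho^{j-n-1}$. Since $\rho<\rho_n$ was arbitrary, ii) follows from (2.1). ∎

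For $\beta_1+\beta_2\ne0$, and under his step size conditions, Ritter [15, Theorem 3] obtains one-step Q-superlinear convergence and bounded sequences $\{B_j\}$ and $\{B_j^{-1}\}$. Our last theorem shows that neither conclusion holds for SR1 under Condition 1. It also shows that the hypotheses of [9] on the denominators and the matrices can all fail on runs to which Theorem 3 applies.

**Theorem 4.** Let $n=2$ and $0<\beta<\gamma^*$. There are a function satisfying Assumptions 1 and 2 and a regular run of the unmodified SR1 method, with $B_0$ positive definite and Condition 1 satisfied, such that
$$\frac{\|x_{2k+1}-z\|}{\|x_{2k}-z\|}\to\beta\qquad\text{and}\qquad\frac{|w_{2k+1}'p_{2k+1}|}{\|w_{2k+1}\|}\to0.$$
In addition, any one of the following can be arranged.

i) $F$ is infinitely differentiable, $\sigma_j=1$ for all $j$, and $I\preceq B_j\preceq(1-\beta)^{-1}I$.

ii) $F$ is infinitely differentiable, infinitely many $B_j$ are indefinite, and both $\{\|B_j\|\}$ and $\{\|B_j^{-1}\|\}$ are unbounded.

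iii) $\sigma_j=1$ for all $j$, and $(-\ln\|x_j-z\|)^{1/j}\to\sqrt2$.

**Proof:** Let $r_0>0$ be small. Put $r_{k+1}=r_k^{k+2}$ in cases i) and ii), and $r_{k+1}=r_k^2$ in case iii).

In cases i) and iii) let $t_k=\beta/(1-\beta)$ for all $k$. In case ii) keep this value for $t_0$, and let $t_k=-1-k$ for odd $k$ and $t_k=-1-1/k$ for even $k\ge2$.

Choose vectors $a_k\in E^2$ successively so that
$$\|a_k\|=r_k,\qquad\frac{a_{k+1}'a_k}{r_{k+1}r_k}=-\frac{r_{k+1}}{\beta\,t_{k+1}r_k}. \tag{4.3}$$
This is possible because the right side has modulus at most $r_0/\beta^2<1$. Put $z_k=\sum_{m\ge k}a_m$, so that $\|z_k\|\le2r_k$.

Let $\chi$ be an infinitely differentiable function that equals one for $\beta/2\le\|x\|\le2$ and vanishes outside $\beta/4\le\|x\|\le4$. Define
$$F(x)=\tfrac12\|x\|^2-\sum_{k=0}^\infty\chi(x/r_k)\,z_{k+1}'x.$$
For small $r_0$ the terms of the sum have disjoint supports. The derivatives of order $m$ of the $k$-th term are $O(r_{k+1}r_k^{1-m})$. Hence $F$ is twice continuously differentiable, and infinitely differentiable in cases i) and ii). Moreover $\|G(x)-I\|\le C\min\{r_0,\|x\|\}$, with $C$ independent of $r_0$. So Assumptions 1 and 2 hold with $z=0$.

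We claim that the following sequences form a run of the method:
$$x_{2k}=z_k,\qquad B_{2k}=I+t_k\frac{a_ka_k'}{r_k^2},\qquad\sigma_{2k}=(1-\beta)(1+t_k),$$
$$x_{2k+1}=z_{k+1}+\beta a_k,\qquad B_{2k+1}=I,\qquad\sigma_{2k+1}=1.$$
Near $x_{2k}$ and $x_{2k+1}$ we have $\nabla F(x)=x-z_{k+1}$. Thus $g_{2k}=a_k$ and $g_{2k+1}=\beta a_k$. The stated step sizes then produce the stated points, with $p_{2k}=p_{2k+1}=a_k/r_k$.

In iteration $2k$ we have $d=p$ and $w=-t_kp$, so (2.2) gives $B_{2k+1}=I$. In iteration $2k+1$, (2.4) gives $hw=-a_{k+1}$, and (2.2) and (4.3) yield
$$B_{2k+2}=I-\frac{a_{k+1}a_{k+1}'}{\beta\,a_{k+1}'a_k}=I+t_{k+1}\frac{a_{k+1}a_{k+1}'}{r_{k+1}^2}.$$
All these matrices are nonsingular, and all denominators are nonzero.

It remains to check Condition 1. We have $\varepsilon_{2k}=\beta$ and $|\varepsilon_{2k+1}|\le r_0/\beta$. As in (3.2),
$$\frac{F(x_j)-F(x_{j+1})}{h_j\,g_j'p_j}=\frac{1+\varepsilon_j}2+O(r_0).$$
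So all steps are acceptable if $r_0$ is small. A step size differs from one only when $t_k<-1$. In that case the unit step points uphill and is not acceptable.

The two limits follow from $\|z_{k+1}\|=o(r_k)$ and (4.3). The eigenvalues of $B_{2k}$ are $1$ and $1+t_k$, which gives i) and ii). In case iii) we have $r_k=r_0^{2^k}$, which gives the stated order. ∎

For $n=2$, Theorems 3 and 4 place the least R-order under Condition 1 between $\rho_2=1.297\ldots$ and $\sqrt2$. Its exact value is not determined here. We have also not settled convergence for functions that are convex but not uniformly convex, or for the weak Wolfe conditions with $(1-2\gamma)^2\ge\gamma^*$.
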